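\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\myParagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Regret}_T}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\SafeOGD}{\textsf{Safe-OGD}}
\newcommand{\SafeDEW}{\textsf{Safe-DEW}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Regret Trade-Offs in Safe Non-Stochastic Control\\ with Contractive Gains}
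\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the dynamic regret bound of Zhou and Tzoumas for safe control of linear systems can be improved. In their model, a controller picks at each of $T$ steps a feedback gain that meets time-varying safety constraints and contracts the state by a factor $1-\gamma$. It is compared, at the states that it visits, with a sequence of such gains of path length $C$. For convex Lipschitz losses, their guarantee is at best of order $\gamma^{-1}\sqrt{T(1+C)}$. Suppose that gains have norm at most one, input matrices have singular values at least one, $T\ge1/\gamma\ge8$, and the dimensions are fixed, with at least two inputs and at least two more states than inputs. We prove that (i) for $C\le T$ the minimax regret has order
\[
\min\Big\{\sqrt{T\gamma^{-1}\log(1/\gamma)}+\gamma^{-3/4}\sqrt{TC},\ \ \gamma^{-1/2}T\Big\},
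\]
and (ii) every controller, at some $C$, exceeds this rate by a factor of order $\min\{\gamma^{-1/2},(T/\log(1/\gamma))^{1/4}\}$, which is also attainable. In standard online convex optimization the corresponding factor is constant. Both results follow from a description, up to constants, of all achievable regret curves.
\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that tunes its feedback gain online must stay safe while it learns. Zhou and Tzoumas~\cite{zt} model this task as a game. At each step, the controller selects a gain $K_t$ that satisfies the current safety constraints and the contraction constraint $\|A_t-B_tK_t\|\le1-\gamma$. An adversary then selects the noise and a convex loss. Their algorithm, \SafeOGD, has dynamic regret $O(\sqrt T(1+C_T+S_T))$, where $C_T$ is the path length of the comparator gains and $S_T$ measures the motion of the feasible sets. They leave the optimality of this bound as future work.

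The natural guess is that the right rate is that of Online Convex Optimization (OCO), with one algorithm optimal for all path lengths~\cite{ader}. Two challenges stand in the way.

\paragraph{Challenge I: Small Stability Margins.} The state can be $1/\gamma$ times larger than the noise, and the gradient with respect to the gain is proportional to the state. An OCO analysis therefore pays a factor $1/\gamma$. But the adversary does not choose the state freely. A large state persists only while the controller's own gains dissipate little energy.

\paragraph{Challenge II: Unknown Path Length.} A controller can shrink its future gradients by spending loss now to damp the state. Whether this pays off depends on how fast the comparator moves. The plant has only one state, so the controller cannot try both options in parallel.

\myParagraph{Contributions} We solve the game up to factors that depend only on the dimensions. The contraction constraint makes it polynomially easier than OCO at any one path length, but it prevents a controller from being optimal at all of them.

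Let $\kappa$ bound the norm of the gains, and let $b\ge0$ be a lower bound on the singular values of the input matrices. Our upper bounds hold for all parameter values. The matching lower bounds assume $T\ge8$, $\gamma\le1/8$, $b\kappa\le1$, $d_u\ge2$ inputs, $d_x\ge d_u+2$ states, and path length at most $\kappa T$.

\begin{itemize}
\item \textit{Algorithmic Contributions}: We give a family of safe controllers, \textit{Safe Dissipative Exponential Weights} (\SafeDEW), indexed by a number $s$. Each has a regret bound at every path length, with no $S_T$ term (Theorem~\ref{thm:upper}). The family uses convex programs whose size is exponential in $d_xd_u$. For constant comparators we also give a rate-optimal controller that solves one convex program over the gain per step (Appendix~\ref{app:static}).

\item \textit{Technical Contributions}: We prove that every controller, randomized or not, is dominated up to constants by one member of the family at all path lengths simultaneously (Theorem~\ref{thm:lower}). The main example is a two-state plant on which low static regret forces the controller to keep the state large (Lemma~\ref{lem:trade}). We deduce the minimax regret, including its logarithmic factor, and the price of not knowing the path length (Corollary~\ref{cor:minimax}).
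\end{itemize}

\myParagraph{Comparison with \SafeOGD} On scalar plants with $b=\kappa=1$, $\gamma\le1/8$ and $T\ge\gamma^{-2}$, \SafeOGD{} has worst-case static regret $\Omega(\sqrt T/\gamma)$ for every constant step size (Section~\ref{sec:ogd}). The improvement therefore cannot come from tuning that algorithm.

\section{Related Work}\label{sec:related}

We discuss (i) safe online control, (ii) dynamic regret in OCO, and (iii) incompatible guarantees. We then list the tools that we borrow.

\myParagraph{Safe online control} The closest works are~\cite{zt} and its extension to control-affine systems~\cite{zst}. Both evaluate the comparator at the controller's state, as we do, and both use a uniform gradient bound. Another line of work measures \emph{policy regret}, where the comparator runs on its own trajectory, without constraints~\cite{agarwal,xu} or with time-invariant constraints~\cite{li,jiang}. In particular, Xu~\cite{xu} obtains policy regret $O(\gamma^{-1}\sqrt{d_xT})$ against linear gains. That is a different benchmark, and we make no claim about it.

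\myParagraph{Dynamic regret in OCO} For convex losses on a fixed domain, the optimal rate is $\sqrt{T(1+C_T)}$, and it is attained without knowing $C_T$~\cite{zinkevich,ader}. For curved losses, the path-dependent term becomes $T^{1/3}C_T^{2/3}$ up to logarithms~\cite{baby,zzs,wang}; see also~\cite{lidim}. Our losses may be linear. A term in $C_T^{2/3}$ appears nevertheless, because the energy balance of the plant lets us add curvature at a bounded cost.

\myParagraph{Incompatible guarantees} Static regret conflicts with the competitive ratio under switching costs~\cite{andrew}. With bandit feedback, guarantees against nested comparator classes conflict with each other~\cite{marinov}. The game studied here has full feedback and no switching cost. Its conflict comes from the controller's influence on the size of later gradients.

\myParagraph{Borrowed tools} The energy balance is a dissipation inequality in the sense of Willems~\cite{willems}. \SafeDEW{} combines exponential weights with a constraint on the mean~\cite{faces}, a second-order surrogate loss~\cite{metagrad}, and tracking by projection~\cite{herbster}. Its analysis replaces the comparator by a random variable with the same mean, as in~\cite{zzs,wang}. Lemma~\ref{lem:static} descends a binary tree by majorities of random signs, as in~\cite{bendavid}. Appendix~\ref{app:static} adapts second-order online regression~\cite{vovk,azoury,hak}.

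\section{Problem Formulation}\label{sec:problem}

We use the game of~\cite{zt}. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $|\cdot|_1$ for the entrywise $\ell_1$ norm.

\myParagraph{Linear Time-Varying System} The state $x_t\in\mathbb R^{d_x}$ and input $u_t\in\mathbb R^{d_u}$ obey
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0,\qquad t=1,\dots,T.
\]

\begin{assumption}[Known Plant and Bounded Noise]\label{ass:plant}
The matrices are known. For given $W>0$ and $b\ge0$, we have $\|w_t\|\le W$ and $\|B_tu\|\ge b\|u\|$ for all $u$.
\end{assumption}

The value $b=0$ imposes no restriction. Our controllers need $A_t,B_t$ only at step $t$. Our lower bounds hold even if all the matrices are shown in advance.

\myParagraph{Safe Gains} The input is $u_t=-K_tx_t$. For given $\kappa>0$ and $\gamma\in[0,1)$, let
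\[
\calG_t\triangleq\{K:\|K\|\le\kappa,\ \|A_t-B_tK\|\le1-\gamma\}.
\]
Before step $t$, the adversary announces closed convex sets $\calU_t$ and $\calS_{t+1}$. The controller must choose $K_t$ from the compact convex set
\[
\calK_t\triangleq\{K\in\calG_t:\ -Kx_t\in\calU_t,\ \ (A_t-B_tK)x_t+w\in\calS_{t+1}\text{ whenever }\|w\|\le W\}.
\]

\begin{assumption}[Recursive Feasibility]\label{ass:feasible}
Every $\calK_t$ is non-empty.
\end{assumption}

\myParagraph{Loss Function} After $K_t$ is chosen, the adversary reveals $w_t$ and a loss $c_t(x_{t+1},u_t)$. Put $f_t(K)\triangleq c_t((A_t-B_tK)x_t+w_t,-Kx_t)$ and $g_t\triangleq\nabla f_t(K_t)$.

\begin{assumption}[Convex Loss with Bounded Gradient]\label{ass:loss}
Each $c_t$ is convex and differentiable. The vector $h_t\triangleq B_t^\top\nabla_xc_t+\nabla_uc_t$, evaluated at $(x_{t+1},u_t)$, has norm at most a given $L>0$.
\end{assumption}

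Thus $g_t=-h_tx_t^\top$. The assumptions of~\cite{zt} give $L=(1+\kappa_B)GD$ in the notation there. We compare all bounds at the same $L$.

\myParagraph{Control Performance Metric} A comparator is a sequence $K_t^\star\in\calK_t$. Its path length and the regret against it are
\[
C_T\triangleq\sum_{t=2}^T\|K_t^\star-K_{t-1}^\star\|_{\mathrm F},\qquad
\Reg\triangleq\sum_{t=1}^T\big(f_t(K_t)-f_t(K_t^\star)\big).
\]
As in \cite[Definition~1]{zt}, both gains act on the controller's state $x_t$.

\begin{definition}[Regret Curve]
The regret curve $R(C)$ of a controller is the supremum of $\Ex[\Reg]$ over all plants and all adversaries, possibly adaptive and randomized, that satisfy Assumptions~\ref{ass:plant}--\ref{ass:loss} and finish by naming a comparator with $C_T\le C$. The minimax regret $R^\star(C)$ is the infimum of $R(C)$ over all controllers.
\end{definition}

Every regret curve is non-decreasing, and $R(0)$ is the worst-case static regret.

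\begin{problem}[Achievable Regret Curves]\label{prob:main}
Given $T,\gamma,\kappa,b,W,L$, determine which upper bounds on the whole curve $R$ a controller can achieve, up to factors that depend only on $d_x$ and $d_u$.
\end{problem}

\section{\SafeDEW{} Algorithm}\label{sec:alg}

We use the following notation, with $1/0=\infty$:
\begin{itemize}
\item $\tau\triangleq\min\{T,1/\gamma\}$ is the memory of the closed loop, and $X\triangleq W\tau$ will bound the state;
\item $r\triangleq\min\{\kappa,1/(b\sqrt\tau)\}$ is the effective radius of the set of gains;
\item $\nu\triangleq\kappa/r\ge1$, $\Lambda\triangleq1+\ln\nu$, and $n\triangleq d_xd_u$;
\item $U\triangleq LXr\sqrt T$ is the unit in which we measure regret.
\end{itemize}

\myParagraph{Energy} The controller penalizes a gain by the function
\[
E_t(K)\triangleq
\begin{cases}
\|(A_t-B_tK)x_t\|^2/b^2,& r<\kappa,\\
\|Kx_t\|^2,& r=\kappa.
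\end{cases}
\]
In the first case this is the energy that the gain leaves in the plant. The next lemma shows that the penalty is curved, and that adding it changes the regret little in the harmful direction.

\begin{lemma}[Energy Balance]\label{lem:energy}
For every controller and every comparator:
\begin{enumerate}
\item[(i)] $\|x_t\|\le\bar\xi_t\triangleq W\sum_{i=0}^{t-2}(1-\gamma)^i\le X$ for $t\le T+1$;
\item[(ii)] $E_t(K)-\|Kx_t\|^2$ is convex in $K$;
\item[(iii)] $\sum_{t=1}^T\big(E_t(K_t^\star)-E_t(K_t)\big)\le2TX^2r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\|x_{t+1}\|\le(1-\gamma)\|x_t\|+W$. If $r=\kappa$, parts (ii) and (iii) are immediate.

Let $r<\kappa$. Part (ii) follows from $B_t^\top B_t\succeq b^2I$. Put $\hat x_{t+1}=(A_t-B_tK_t)x_t$. The comparator is contractive, so $b^2E_t(K_t^\star)\le\|x_t\|^2$. Since $x_1=0$,
\[
b^2\sum_t\big(E_t(K_t^\star)-E_t(K_t)\big)
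\le\sum_t\big(\|x_{t+1}\|^2-\|\hat x_{t+1}\|^2\big)
=\sum_t\langle w_t,x_{t+1}+\hat x_{t+1}\rangle\le2TWX.
\]
Finally, $W/b^2=Xr^2$.
\end{proof}

\myParagraph{Experts} Let $\Sigma\triangleq\{2^j\kappa:j\in\mathbb Z\}\cap[r,2r\sqrt T]$. For $\sigma\in\Sigma$, define
\[
\Gamma_\sigma\triangleq
\begin{cases}
\sigma\mathbb Z\cap[-\kappa-\sigma,\kappa+\sigma],&\sigma\le\kappa,\\
\{-\sigma,\sigma\},&\sigma\ge2\kappa,
\end{cases}
\qquad
\ell_\sigma\triangleq2\min\Big\{\frac1\sigma,\frac\kappa{\sigma^2}\Big\}.
\]
\emph{Grid $\sigma$} is the set of $d_u\times d_x$ matrices with entries in $\Gamma_\sigma$. It has at most $(5\nu)^n$ elements. The set of experts is the disjoint union of the grids and one further expert, denoted $\circ$. A grid expert $v$ proposes $K_t^v=v$, which need not be safe. The expert $\circ$ proposes a minimizer $K_t^\circ$ of $E_t$ over $\calK_t$.

For a distribution $p$ on the experts, put
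\[
\bar K_t(p)\triangleq\Ex_{v\sim p}K_t^v,\qquad
V_t(p)\triangleq\Ex_{v\sim p}\|(K_t^v-\bar K_t(p))x_t\|^2,\qquad
\Psi_t(p)\triangleq V_t(p)+2E_t(\bar K_t(p)).
\]
By Lemma~\ref{lem:energy}(ii), the function
\begin{equation}\label{eq:psi}
\Psi_t(p)-\|\bar K_t(p)x_t\|^2=\Ex_{v\sim p}\|K_t^vx_t\|^2+2\big(E_t(\bar K_t(p))-\|\bar K_t(p)x_t\|^2\big)
\end{equation}
is convex in $p$. Let $\calP$ be the polytope of distributions such that $p(v)\le e^{\ell_\sigma|v-v'|_1}p(v')$ whenever $v,v'$ lie in the same grid $\sigma$.

\begin{algorithm}[t]
\caption{Safe Dissipative Exponential Weights (\SafeDEW).}\label{alg:dew}
\begin{algorithmic}[1]
\REQUIRE Trade-off parameter $s\ge\sqrt\Lambda$; learning rate $\alpha=s/U$.
\STATE Let $p_1'$ spread mass $r/(4\sigma)$ uniformly over each grid $\sigma$, and put the rest on $\circ$;
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and $\calK_t$, and compute $K_t^\circ$;
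\STATE Compute $p_t=\argmin\{\KL(p\|p_t')+\alpha^2L^2\Psi_t(p):\ \bar K_t(p)\in\calK_t\}$;
\STATE Play $K_t=\bar K_t(p_t)$ and observe $g_t$;
\STATE Set $\tilde p_{t+1}(v)\propto p_t(v)\,e^{z_t(v)-z_t(v)^2}$, where $z_t(v)=\alpha\langle g_t,K_t-K_t^v\rangle$;
\STATE Compute $p_{t+1}'=\argmin_{p\in\calP}\KL(p\|\tilde p_{t+1})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:dew} moves its weights toward safe gains of low energy (line~4) and plays their mean (line~5), so it never violates a constraint. It then updates the weights (line~6) and smooths them within each grid (line~7).

The initial distribution is positive, lies in $\calP$, and has $p_1'(\circ)\ge1/2$. The program in line~4 has a positive feasible point: mix the point mass at $\circ$ with the distributions $q_{\sigma,K_t^\circ}$ of Lemma~\ref{lem:round} in Appendix~\ref{app:lemmas}. Since $p\ln p$ has slope $-\infty$ at zero, the minimizers in lines~4 and~7 are positive.

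\begin{lemma}[One Step of \SafeDEW]\label{lem:step}
If $q\in\calP$ and $K\triangleq\bar K_t(q)\in\calK_t$, then
\[
\langle g_t,K_t-K\rangle\le\frac1\alpha\langle q,\ln p_{t+1}'-\ln p_t'\rangle+2\alpha L^2\big(V_t(q)+E_t(K)-E_t(K_t)\big).
\]
\end{lemma}

\begin{proof}
Write $\beta=\alpha^2L^2$ and $\Delta=\|(K-K_t)x_t\|^2$. Apply Lemma~\ref{lem:three} to line~4 with $\psi(p)=\KL(p\|p_t')+\beta\|\bar K_t(p)x_t\|^2$, which \eqref{eq:psi} permits. Dropping $\KL(p_t\|p_t')\ge0$ gives
\begin{equation}\label{eq:stepa}
\KL(q\|p_t)\le\KL(q\|p_t')+\beta\big(\Psi_t(q)-\Psi_t(p_t)-\Delta\big).
\end{equation}
Every real $z$ satisfies $e^{z-z^2}\le1+z+z^2$: use $e^z\le1+z+z^2$ for $z\le1$, and $z-z^2\le0$ for $z\ge1$. Also $\Ex_{p_t}z_t=0$ and $z_t(v)^2\le\beta\|(K_t-K_t^v)x_t\|^2$. Hence the normalizing sum in line~6 is at most $1+\beta V_t(p_t)$, and $\Ex_qz_t^2\le\beta(\Delta+V_t(q))$. Lemma~\ref{lem:three}, applied to line~7, now gives
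\begin{equation}\label{eq:stepb}
\KL(q\|p_{t+1}')\le\KL(q\|\tilde p_{t+1})\le\KL(q\|p_t)-\alpha\langle g_t,K_t-K\rangle+\beta\big(\Delta+V_t(q)+V_t(p_t)\big).
\end{equation}
Add \eqref{eq:stepa} and \eqref{eq:stepb}. The terms $\Delta$ and $V_t(p_t)$ cancel, and dividing by $\alpha$ proves the claim.
\end{proof}

\section{Dynamic Regret Analysis}\label{sec:analysis}

The answer to Problem~\ref{prob:main} is the following family of functions of the normalized path length $\chi=C/r$:
\[
\Phi_s(\chi)\triangleq s+M_s(\chi),\qquad
M_s(\chi)\triangleq\min\Big\{\frac{\chi^{2/3}}{s^{1/3}},\ \sqrt{\nu\chi},\ \frac Ts\Big\}.
\]
Increasing $s$ raises the static term and lowers the path-dependent term.

\subsection{Dynamic Regret Bound of \SafeDEW}

\begin{theorem}[Achievable Curves]\label{thm:upper}
Under Assumptions~\ref{ass:plant}--\ref{ass:loss}, \SafeDEW{} with parameter $s\ge\sqrt\Lambda$ satisfies, against every adversary and every comparator,
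\[
\Reg\le51\,n\,U\,\Phi_s(C_T/r).
\]
\end{theorem}

\begin{proof}
By convexity, $\Reg\le\sum_t\langle g_t,K_t-K_t^\star\rangle$. Let $\chi=C_T/r$ and $M=M_s(\chi)$. Note that $\alpha L^2TX^2r^2=sU$.

\emph{Case 1: $M=T/s$.} Sum Lemma~\ref{lem:step} with $q$ the point mass at $\circ$:
\[
\sum_t\langle g_t,K_t-K_t^\circ\rangle\le\frac{\ln2}\alpha+2\alpha L^2\sum_t\big(E_t(K_t^\circ)-E_t(K_t)\big).
\]
Lemmas~\ref{lem:energy}(ii) and~\ref{lem:three} give $\|(K_t^\circ-K_t^\star)x_t\|^2\le E_t(K_t^\star)-E_t(K_t^\circ)$. Therefore
\[
\langle g_t,K_t^\circ-K_t^\star\rangle\le L\|(K_t^\circ-K_t^\star)x_t\|\le\frac1{8\alpha}+2\alpha L^2\big(E_t(K_t^\star)-E_t(K_t^\circ)\big).
\]
Adding these bounds and using Lemma~\ref{lem:energy}(iii) gives $\Reg\le U(T/s+4s)$.

\emph{Case 2: $M<T/s$.} Let $y=\sqrt{\max\{1,M/s\}}$, so $1\le y\le\sqrt T$. Choose $\sigma\in\Sigma$ with $ry\le\sigma<2ry$, and let $q_t=q_{\sigma,K_t^\star}$ be given by Lemma~\ref{lem:round}. Summation by parts and $\ln p_{T+1}'\le0$ give
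\begin{align*}
\sum_t\langle q_t,\ln p_{t+1}'-\ln p_t'\rangle
&\le-\langle q_1,\ln p_1'\rangle+\sum_{t=2}^T\langle q_{t-1}-q_t,\ln p_t'\rangle\\
&\le\ln(8y)+n\ln(5\nu)+\sqrt n\,\ell_\sigma C_T.
\end{align*}
Also $V_t(q_t)\le20d_uy^2r^2X^2$. Summing Lemma~\ref{lem:step} and using Lemma~\ref{lem:energy}(iii),
\[
\frac{\Reg}U\le\frac{\ln(8y)+n\ln(5\nu)}s+s(40d_uy^2+4)+2\sqrt n\min\Big\{\frac\chi{sy},\frac{\nu\chi}{sy^2}\Big\}.
\]
We have $s\ge1$, $\ln(8y)\le3y^2$ and $\ln(5\nu)\le2\Lambda\le2s^2$. So the first two terms total at most $49nsy^2\le49n(s+M)$.

The last minimum is at most $M$. Indeed, $sy^2\ge M$. If $M=\chi^{2/3}s^{-1/3}$, then $\chi=M\sqrt{sM}\le Msy$. If $M=\sqrt{\nu\chi}$, then $\nu\chi=M^2\le Msy^2$.
\end{proof}

\begin{remark}[Reduction to the OCO Rate]
For $s=\sqrt\Lambda$, the bound is always $O\big(nLX\sqrt{T\kappa(\kappa+C_T)}\big)$, the OCO rate for gradients of size $LX$. When $b\kappa\sqrt\tau\le1$ we have $r=\kappa$, and there is no further gain. The new behavior starts once the input is strong enough that $r<\kappa$.
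\end{remark}

\subsection{Two Hard Instances}

For the rest of this section we assume
\begin{equation}\label{eq:range}
T\ge8,\qquad\gamma\le\tfrac18,\qquad b\kappa\le1,\qquad d_u\ge2,\qquad d_x\ge d_u+2.
\end{equation}
If $r=\kappa$, we raise $b$ to $1/(\kappa\sqrt\tau)$. This only shrinks the class of plants, preserves \eqref{eq:range}, and leaves $r$, $\nu$ and $U$ unchanged. We may thus assume
\[
b^2r^2=1/\tau,\qquad\tau\ge8,\qquad\nu\le\sqrt\tau\le\sqrt T.
\]

Both instances have linear losses, $\|A_t\|\le1$, $\|B_t\|=b$, and inactive state constraints. We describe them in low dimension. To reach dimensions $(d_x,d_u)$, pad $A_t$, $w_t$ and the comparator with zeros, let each extra input drive its own extra state with coefficient $b$, and constrain the extra inputs to be zero.

The $\epsilon_t$ below are independent fair signs, each drawn after $K_t$ is chosen. We use Khintchine's inequality~\cite{szarek}: $\Ex|\sum_ta_t\epsilon_t|\ge(\frac12\sum_ta_t^2)^{1/2}$ for all real constants $a_t$.

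In the first instance, the controller can lower the state only through inputs of one sign. A small drift in the loss makes that sign costly.

\begin{lemma}[Low Static Regret Forces High Dynamic Regret]\label{lem:trade}
Let $0<y\le\nu$, and let $N$ be an integer with $1\le N\le T/2$. For every controller,
\[
R(0)\le2^{-16}\,U\sqrt N/y\qquad\Longrightarrow\qquad R(Nyr)\ge Uy\sqrt N/96.
\]
\end{lemma}

\begin{proof}
\emph{The instance.} Put $\rho=yr\le\kappa$, $m=\lfloor T/(2N)\rfloor$ and $\mu=1/(16\sqrt m)$. Then $T/4\le Nm\le T/2$. Consider the time-invariant plant and the losses
\[
A=\begin{pmatrix}1-\gamma&0\\0&0\end{pmatrix},\quad
B=b\begin{pmatrix}b\rho\\\sqrt{1-b^2\rho^2}\end{pmatrix},\quad
w_t=\begin{pmatrix}W\\0\end{pmatrix},\quad
c_t(x,u)=-\frac L2(\epsilon_t+\mu)u,
\]
with $\calK_t=\calG_t$. The gain $0$ is feasible. So is $K^+=(\rho,0)$, because
\[
\|A-BK^+\|^2=(1-\gamma)^2-(1-2\gamma)b^2\rho^2\le(1-\gamma)^2.
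\]

\emph{The state stays large.} Let $\xi_t$ be the first coordinate of $x_t$, and put $\Delta_t=\bar\xi_t-\xi_t$. Lemma~\ref{lem:energy}(i) gives $0\le\Delta_t\le2X$. The dynamics give $\Delta_1=0$ and $\Delta_{t+1}=(1-\gamma)\Delta_t-b^2\rho u_t$. So the controller's expected loss over the first $t$ steps is
\begin{equation}\label{eq:conserve}
-\frac{L\mu}2\,\Ex\sum_{i\le t}u_i=\frac{L\mu}{2b^2\rho}\,\Ex\Big[\Delta_{t+1}+\gamma\sum_{i\le t}\Delta_i\Big]\ge0.
\end{equation}
An adversary may switch to zero losses after step $t$ and name the comparator $0$. Hence \eqref{eq:conserve} is at most $R(0)$ for every $t$. Each $\Ex\Delta_t$ is therefore at most $2b^2\rho R(0)/(L\mu)$, and so is $\gamma\sum_{t\le T}\Ex\Delta_t$. By the hypothesis,
\begin{equation}\label{eq:deficit}
\sum_{t\le T}\Ex\Delta_t\le\frac{2\tau b^2\rho R(0)}{L\mu}=\frac{32\sqrt m\,yR(0)}{Lr}\le2^{-11}X\sqrt{TNm}\le2^{-11}XT.
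\end{equation}

\emph{The comparator.} Split the last $Nm$ steps into $N$ blocks $I$ of length $m$, and put
\[
Y_I=\sum_{t\in I}\epsilon_t\bar\xi_t,\qquad Z_I=\sum_{t\in I}\epsilon_t\Delta_t.
\]
The comparator uses $K^+$ on the blocks with $Y_I<0$, and $0$ at all other steps. Its path length is at most $N\rho$. Since $\xi_t\le X$, its loss on $I$ is at most $\frac{L\rho}2\mathbf 1\{Y_I<0\}(Y_I-Z_I+\mu mX)$. The variable $Y_I$ is symmetric and $\Ex Z_I=0$. Thus the expected loss on $I$ is at most
\[
-\frac{L\rho}4\big(\Ex|Y_I|-\mu mX-\Ex|Z_I|\big).
\]
Inside the blocks, $t-1\ge T/2\ge\tau/2$. As $\gamma\le1/\tau$, this gives $\bar\xi_t\ge X(1-e^{-1/2})\ge X/3$. By Khintchine's inequality,
\[
\sum_I\big(\Ex|Y_I|-\mu mX\big)\ge NX\sqrt m\Big(\frac1{3\sqrt2}-\frac1{16}\Big)\ge\frac{X\sqrt{NT}}{12}.
\]
Each $\Delta_t$ is determined before $\epsilon_t$ is drawn, so $\Ex Z_I^2=\sum_{t\in I}\Ex\Delta_t^2\le2X\sum_{t\in I}\Ex\Delta_t$. The Cauchy--Schwarz inequality and \eqref{eq:deficit} give $\sum_I\Ex|Z_I|\le X\sqrt{NT}/32$.

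The comparator's total expected loss is therefore at most $-L\rho X\sqrt{NT}/96$. The controller's is non-negative by \eqref{eq:conserve}.
\end{proof}

The second instance produces the logarithm. The comparator is a rotation whose angle is decided one digit at a time. As the range of possible angles narrows, the adversary can test the controller more often without draining the state.

\begin{lemma}[Static Regret]\label{lem:static}
Every controller has $R(0)\ge U\sqrt\Lambda/128$.
\end{lemma}

\begin{proof}
\emph{The schedule.} Let $J=1+\lfloor\log_{16}\nu\rfloor$, so $\Lambda\le4J$. For $j=1,\dots,J$, put
\[
\rho_j=4^{J-j-1}r,\qquad P_j=2\cdot16^{J-j}.
\]
Then $\sum_{i\ge j}\rho_i\le\frac43\rho_j\le\kappa/3$ and $P_j\le2\nu\le\tau$. Also $JP_1\le T/2$. This is clear for $J=1$, and for $J\ge2$ it follows from $4J\le16^{J-1}\le\sqrt T$.

Let $m$ be the largest multiple of $P_1$ with $Jm\le T/2$, so $Jm\ge T/4$. The first $T-Jm$ steps are a warm-up. They are followed by $J$ stages of $m$ steps. Stage $j$ is divided into periods of length $P_j$, and the last step of each period is called a \emph{probe}.

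\emph{The plant.} Identify $\mathbb R^4$ with $\mathbb C^2$ and $\mathbb R^2$ with $\mathbb C$. With $a=1-1/\tau\le1-\gamma$, let
\[
x_{t+1}=Q_t\big(ax_t^{(1)},\ ax_t^{(2)}+bu_t\big)+w_t.
\]
Here $Q_t$ swaps the two coordinates in the last two steps of each period and is the identity otherwise. The first noise vector is $(W,0)$. Each later one has norm $W$ and points along $A_tx_t+B_tu_t$. At steps that are not probes, $\calU_t=\{0\}$ and the loss is zero. Thus the state lies in the second coordinate at probes, and in the first coordinate at all other steps.

For real $\phi$ with $|\phi|\le\kappa$, define the gain $K_\phi$ by
\[
-K_\phi x=k(\phi)x^{(2)},\qquad k(\phi)=\mathrm ia\int_0^\phi e^{\mathrm ib\theta}\,d\theta.
\]
Since $|k(\phi)|\le\kappa$ and $a+bk(\phi)=ae^{\mathrm ib\phi}$, we have $K_\phi\in\calG_t$ for all $t$.

\emph{The probes.} Start with $\phi_0=0$. In stage $j$, let $F_j$ be the finite set of numbers $\phi_{j-1}\pm\rho_j\pm\dots\pm\rho_J$. At a probe of this stage, use the polytope and the linear loss
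\[
\calU_t=\operatorname{conv}\{k(\phi)x_t^{(2)}:\phi\in F_j\},\qquad
c_t(x,u)=-\frac{LX}3\,\epsilon_t\operatorname{Im}\big(u/x_t^{(2)}\big).
\]
Let $Z_j$ be the sum of $\epsilon_t$ over the $m/P_j$ probes of stage $j$. Let $\zeta_j$ be its sign, with ties broken by a fair coin, and set $\phi_j=\phi_{j-1}+\zeta_j\rho_j$. Then $\phi_J\in F_j$ for all $j$. So $K_{\phi_J}$ lies in every $\calK_t$, and we take it as the comparator.

\emph{The state stays large.} We claim that $\|x_t\|\ge X/3$ after the warm-up. This makes the losses satisfy Assumption~\ref{ass:loss}.

A step that is not a probe multiplies the deficit $X-\|x_t\|\ge0$ by $a$. The warm-up therefore leaves a deficit of at most $Xe^{-1/2}\le2X/3$. At a probe of stage $j$, the number $ax_t^{(2)}+bu_t$ lies in $ax_t^{(2)}\operatorname{conv}\{e^{\mathrm ib\phi}:\phi\in F_j\}$. Its modulus is at least $a\|x_t\|\cos(\frac43b\rho_j)$. So a probe multiplies the deficit by $a$ and then adds at most
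\[
\tfrac12X\big(\tfrac43b\rho_j\big)^2=\frac{XP_j}{36\tau}.
\]
Since $P_j\le\tau$, we have $a^{P_j}\le1-P_j/(2\tau)$. A period that starts with deficit at most $2X/3$ thus ends with deficit at most
\[
\frac{2X}3\Big(1-\frac{P_j}{2\tau}\Big)+\frac{XP_j}{36\tau}\le\frac{2X}3.
\]
The claim follows by induction.

\emph{The regret.} The controller's expected loss is zero. The comparator's loss is $-\frac{LX}3\sum_jZ_j\operatorname{Im}k(\phi_J)$. For $|\phi|\le\kappa/3$, the derivative of $\operatorname{Im}k$ is $a\cos(b\phi)\ge\frac78\cos\frac13\ge\frac34$. The sign $\zeta_j$ is fair, and it is independent of $|Z_j|$ and of the signs drawn in the other stages. Averaging over it first gives
\[
\Ex\big[Z_j\operatorname{Im}k(\phi_J)\big]\ge\frac34\rho_j\,\Ex|Z_j|\ge\frac34\rho_j\sqrt{\frac m{2P_j}}=\frac{3r\sqrt m}{32}.
\]
The expected regret is at least $LXrJ\sqrt m/32\ge U\sqrt J/64\ge U\sqrt\Lambda/128$.
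\end{proof}

\subsection{Optimality of the Regret Curves}

\begin{theorem}[Every Controller Is Dominated]\label{thm:lower}
Assume \eqref{eq:range}. For every controller, possibly randomized, there is an $s\in[\sqrt\Lambda,\sqrt T]$ such that
\[
R(C)\ge2^{-19}\,U\,\Phi_s(C/r)\qquad\text{for all }C\in[0,\kappa T].
\]
\end{theorem}

\begin{proof}
Let $s=\min\{2^{17}R(0)/U,\sqrt T\}$. Lemma~\ref{lem:static} and $\Lambda\le1+\frac12\ln T\le T$ give $s\ge\sqrt\Lambda$. Fix $C$, and put $\chi=C/r\le\nu T$ and $M=M_s(\chi)$.

If $M\le2s$, the claim follows from $R(C)\ge R(0)\ge2^{-17}Us$.

Suppose $M>2s$. Then $T/s>2s$, so $s<\sqrt T$ and $R(0)=2^{-17}Us$. Put
\[
y=\min\{\nu,\sqrt{M/s}\},\qquad N_0=(M/y)^2\ge Ms>2.
\]
We check that $N_0\le T$ and $N_0y\le\chi$.
\begin{itemize}
\item If $y=\sqrt{M/s}$, then $N_0=Ms\le T$ and $N_0y=M^{3/2}s^{1/2}\le\chi$.
\item If $y=\nu$, then $N_0y=M^2/\nu\le\chi$, and so $N_0\le\chi/\nu\le T$.
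\end{itemize}
Let $N=\lfloor N_0/2\rfloor$. Then $1\le N\le T/2$ and $N\ge N_0/4$. Hence $\sqrt N/y\ge M/(2y^2)\ge s/2$, and the hypothesis of Lemma~\ref{lem:trade} holds. That lemma gives
\[
R(C)\ge R(Nyr)\ge UM/192\ge U\Phi_s(\chi)/288.\qedhere
\]
\end{proof}

We write $\asymp$ for equality up to factors that depend only on $d_x$ and $d_u$.

\begin{corollary}[Minimax Regret and the Price of Adaptation]\label{cor:minimax}
Assume \eqref{eq:range}. For $C\in[0,\kappa T]$,
\begin{equation}\label{eq:minimax}
R^\star(C)\asymp U\sqrt{\min\{T,\ \Lambda+C/r\}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:price}
\inf_{\text{controllers}}\ \sup_{0\le C\le\kappa T}\frac{R(C)}{R^\star(C)}\asymp\min\big\{\nu,\ (T/\Lambda)^{1/4}\big\}.
\end{equation}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, we may replace the regret curves by the functions $U\Phi_s$ with $s\in[\sqrt\Lambda,\sqrt T]$. Let $\omega=\sqrt{\min\{T,\chi\}}$.

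The choice $s=\sqrt{\min\{T,\Lambda+\chi\}}$ gives $\Phi_s(\chi)\le2s$. Conversely, if $s\le\omega$, then all three terms in $M_s(\chi)$ are at least $\omega$. So $\Phi_s(\chi)\ge\max\{\sqrt\Lambda,\omega\}$ for every $s$. This proves \eqref{eq:minimax}.

For \eqref{eq:price}, we show that
\begin{equation}\label{eq:ratio}
\sup_{0\le\chi\le\nu T}\frac{\Phi_s(\chi)}{\sqrt{\min\{T,\Lambda+\chi\}}}\asymp\frac s{\sqrt\Lambda}+\min\Big\{\nu,\frac{\sqrt T}s\Big\}.
\end{equation}
The lower bound follows by taking $\chi=0$ and $\chi=\nu T$. At the latter point, the first term of $M_s$ is a weighted geometric mean of the other two, so $M_s=\min\{\nu\sqrt T,T/s\}$.

For the upper bound, $M_s(\chi)\le\sqrt{\nu\chi}\le\nu\omega$. Also $M_s(\chi)\le\omega\sqrt T/s$, by the third term of $M_s$ when $\chi\ge T$ and by the first term when $\chi\le T$.

The right side of \eqref{eq:ratio} is minimized at $s=\sqrt\Lambda$ or $s=(T\Lambda)^{1/4}$, with minimum $\min\{1+\nu,2(T/\Lambda)^{1/4}\}$.
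\end{proof}

\begin{remark}[Dependence on the Stability Margin]
Assume \eqref{eq:range}, $b=\kappa=1$ and $T\ge1/\gamma$. Then $r=\sqrt\gamma$, $\nu=\gamma^{-1/2}$ and $U=LW\sqrt{T/\gamma}$. For $C\le T$,
\[
R^\star(C)\asymp LW\min\Big\{\sqrt{\frac{T\log(1/\gamma)}\gamma}+\frac{\sqrt{TC}}{\gamma^{3/4}},\ \frac T{\sqrt\gamma}\Big\}.
\]
The bound of \cite[Theorem~1]{zt}, with gradient bound $LX$ and the best step size in hindsight, has order $LW\gamma^{-1}\sqrt{T(1+C_T+S_T)}$. The price of adaptation \eqref{eq:price} has order $\gamma^{-1/2}$ once $T\ge\gamma^{-2}\log(1/\gamma)$.
\end{remark}

\section{Comparison with \SafeOGD}\label{sec:ogd}

\SafeOGD{} uses the update $K_{t+1}=\Pi_{\calK_{t+1}}(K_t-\eta g_t)$, where $\Pi$ is the Euclidean projection. We show that its factor $1/\gamma$ is not an artifact of its analysis.

\begin{proposition}[Static Regret of \SafeOGD]\label{prop:ogd}
Let $d_x=d_u=1$, $b\kappa\le1$, $0<\gamma\le1/8$ and $T\ge\gamma^{-2}$. For every initialization and every step size $\eta>0$ chosen from $T,\gamma,\kappa,b,W,L$, \SafeOGD{} has
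\[
R(0)\ge\frac{LW\kappa\sqrt T}{256\,\gamma}=\frac{\nu U}{256}.
\]
\end{proposition}

\begin{proof}
For $\delta\in\{1/4,\gamma\}$, take $A=1-2\delta$, $B=b$, $w_t=W$ and $\calU_t=\{u:|u|\le\kappa\delta|x_t|\}$. For $t\ge2$ we have $x_t>0$ and $\calK_t=[-\kappa\delta,\kappa\delta]$, and the closed-loop coefficient lies in $[1-3\delta,1-\delta]$. The same interval of gains is contained in $\calK_1$.

\emph{Small steps.} Take $\delta=1/4$, so $W\le x_t\le4W$ for $t\ge2$. Since $g_1=0$, the gain $K_2$ does not depend on the losses. Assume $K_2\le0$; otherwise reverse the signs of the loss and the comparator. Use $c_t=\lambda u$ with $\lambda=\min\{L,\kappa/(32\eta WT)\}$. Then $K_t\le4\eta\lambda WT\le\kappa/8$ for $2\le t\le T$. The regret against $\kappa/4$ is at least
\[
(T-1)\frac{\lambda W\kappa}8\ge\min\Big\{\frac{L\kappa WT}{16},\frac{\kappa^2}{512\eta}\Big\}.
\]

\emph{Large steps.} Take $\delta=\gamma$. For $t\ge T/2+1$ we have $x_t\ge\frac X3(1-e^{-3/2})\ge X/4$. Use $c_t=\pm Lu$, with the sign chosen so that the controller pays $L|u_t|$. Each update either moves the gain by $\eta Lx_t$ or ends at an endpoint of $\calK_{t+1}$. So, for these $t$,
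\[
|K_t|+|K_{t+1}|\ge\min\{\eta LX/4,\ \kappa\gamma\}.
\]
There are at least $T/8$ disjoint such pairs of steps. The regret against $0$ is therefore at least $\min\{\eta L^2X^2T/128,\ L\kappa WT/32\}$.

The two terms that involve $\eta$ have geometric mean $LX\kappa\sqrt T/256$, so one of them is at least this large. The other terms exceed this value because $WT\ge X\sqrt T$.
\end{proof}

In the same setting, the controller of Appendix~\ref{app:static} has static regret at most $U\sqrt{6(1+\ln\nu)}$.

\section{Conclusion}\label{sec:con}

We determined the achievable regret curves in the safe control game of~\cite{zt}, in the range \eqref{eq:range} and up to dimension-dependent factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Energy dissipation replaces the radius $\kappa$ of the set of gains by $\min\{\kappa,1/(b\sqrt\tau)\}$, at the cost of a logarithm that cannot be removed. The same mechanism creates a conflict between static and dynamic regret that is absent from standard OCO (Corollary~\ref{cor:minimax}).

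\myParagraph{Future Work} Three questions remain. Our bounds differ by a factor of order $d_xd_u$, and the exact dependence on the dimensions is not settled here. We do not know whether all the curves can be attained in time polynomial in the dimensions. Finally, Lemma~\ref{lem:trade} uses a time-invariant plant and an oblivious adversary, whereas Lemma~\ref{lem:static} uses a time-varying plant and an adaptive one. We do not know whether the logarithm is needed in the more restricted setting.

\appendix

\section{Supporting Lemmas}\label{app:lemmas}

The first lemma is the standard three-point inequality.

\begin{lemma}[Growth Away from a Minimizer]\label{lem:three}
Let $p$ minimize $F$ over a convex set on which $F-\psi$ is convex, and let $\psi$ be differentiable at $p$. Then every $q$ in the set satisfies
\[
F(q)-F(p)\ge\psi(q)-\psi(p)-\langle\nabla\psi(p),q-p\rangle.
\]
The right side is $\KL(q\|p)$ when $\psi=\KL(\cdot\|p')$, and it is $\psi(q-p)$ when $\psi$ is a quadratic form.
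\end{lemma}

\begin{proof}
Let $G=F-\psi$. As $\theta\downarrow0$,
\[
0\le F(p+\theta(q-p))-F(p)\le\theta\big(G(q)-G(p)+\langle\nabla\psi(p),q-p\rangle\big)+o(\theta).
\]
Divide by $\theta$ and pass to the limit.
\end{proof}

\begin{lemma}[Unbiased Smooth Rounding]\label{lem:round}
For each $\sigma\in\Sigma$ there are distributions $q_{\sigma,K}\in\calP$, indexed by the gains with $\|K\|\le\kappa$ and supported on all of grid $\sigma$, such that:
\begin{enumerate}
\item[(i)] $q_{\sigma,K}$ has mean $K$, and $V_t(q_{\sigma,K})\le5d_u\sigma^2\|x_t\|^2$;
\item[(ii)] $|\langle q_{\sigma,K}-q_{\sigma,K'},\ln p\rangle|\le\sqrt n\,\ell_\sigma\|K-K'\|_{\mathrm F}$ for every positive $p\in\calP$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct, on one probability space, random variables $Y_k\in\Gamma_\sigma$ for $k\in[-\kappa,\kappa]$ with four properties: $\Ex Y_k=k$; the variance of $Y_k$ is at most $5\sigma^2$; its probability mass function is positive and has an $\ell_\sigma$-Lipschitz logarithm; and $Y_k$ is pointwise non-decreasing in $k$. Let $\omega$ be uniform on $[0,1)$.

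\emph{Case $\sigma\ge2\kappa$.} Let $Y_k=\sigma$ if $\omega<(1+k/\sigma)/2$, and $Y_k=-\sigma$ otherwise. The two log-probabilities differ by at most $\ln\frac{1+\kappa/\sigma}{1-\kappa/\sigma}\le4\kappa/\sigma=2\sigma\ell_\sigma$. The other properties are immediate.

\emph{Case $\sigma\le\kappa$.} Let $N=\kappa/\sigma+1$, an integer. Let $Z$ be independent of $\omega$, with $\Pr(Z=z)=\frac132^{-|z|}$ for $z\in\mathbb Z$. It has variance $4$, and $\Ex\max\{Z,0\}=2/3$. For $\theta\in[-N,N]$, put
\[
Y(\theta)=\sigma\operatorname{clip}_{[-N,N]}\big(\lfloor\theta+\omega\rfloor+Z\big).
\]
Clipping is $1$-Lipschitz, so the variance is at most $(4+\frac14)\sigma^2$. Given $\lfloor\theta+\omega\rfloor=i$, the value $\sigma j$ has probability $\frac132^{-|j-i|}$ for $|j|<N$, and twice that for $|j|=N$. Neighboring probabilities thus have ratio at most $4\le e^{\sigma\ell_\sigma}$, and mixing over $i$ preserves this.

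The variable $Y(\theta)$ is non-decreasing in $\theta$, and its mean is continuous. The mean is at least $\sigma(N-\frac23)\ge\kappa$ at $\theta=N$, and at most $-\kappa$ at $\theta=-N$. Let $Y_k=Y(\theta)$ for the smallest $\theta$ that gives mean $k$.

\emph{Matrices.} Let $q_{\sigma,K}$ be the law of a matrix with independent entries distributed as $Y_{K_{ij}}$. It lies in $\calP$, and (i) follows from independence. By monotonicity, $\Ex|Y_k-Y_{k'}|=|k-k'|$. So $q_{\sigma,K}$ and $q_{\sigma,K'}$ have a coupling with expected $\ell_1$ distance $|K-K'|_1\le\sqrt n\|K-K'\|_{\mathrm F}$. Since $\ln p$ is $\ell_\sigma$-Lipschitz in that distance on grid $\sigma$, (ii) follows.
\end{proof}

\section{An Efficient Controller for Constant Comparators}\label{app:static}

For constant comparators, the grids can be replaced by a quadratic potential. Write $\|K\|_H^2\triangleq\operatorname{tr}(KHK^\top)$. Set
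\[
H_0=\frac{TX^2}{d_x\nu^2}I,\qquad H_t=H_{t-1}+x_tx_t^\top,\qquad\eta=\frac{Xr}L\sqrt{\frac{3T}{2d_x\Lambda}},\qquad K_1'=0,
\]
and play
\begin{equation}\label{eq:ridge}
K_t=\argmin_{K\in\calK_t}\big\{\|K-K_t'\|_{H_{t-1}}^2+E_t(K)\big\},\qquad K_{t+1}'=K_t-\eta\,g_tH_t^{-1}.
\end{equation}
Like \SafeOGD, this controller minimizes one convex quadratic over $\calK_t$ per step.

\begin{proposition}[Static Regret of the Second-Order Controller]
Under Assumptions~\ref{ass:plant}--\ref{ass:loss}, the controller \eqref{eq:ridge} satisfies $\Reg\le U\sqrt{6d_x\Lambda}$ against every constant comparator $K^\star\in\bigcap_t\calK_t$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:energy}(ii), we may apply Lemma~\ref{lem:three} with $\psi=\|\cdot\|_{H_t}^2$. This gives
\[
\|K^\star-K_t\|_{H_t}^2\le\|K^\star-K_t'\|_{H_{t-1}}^2+E_t(K^\star)-E_t(K_t).
\]
Expanding the update gives
\[
\|K^\star-K_{t+1}'\|_{H_t}^2=\|K^\star-K_t\|_{H_t}^2-2\eta\langle g_t,K_t-K^\star\rangle+\eta^2\|h_t\|^2x_t^\top H_t^{-1}x_t.
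\]
We have $\|K^\star\|_{H_0}^2\le TX^2r^2$. Also $x_t^\top H_t^{-1}x_t=1-\det H_{t-1}/\det H_t$, so the AM--GM inequality gives
\[
\sum_tx_t^\top H_t^{-1}x_t\le\ln\frac{\det H_T}{\det H_0}\le d_x\ln(1+\nu^2)\le2d_x\Lambda.
\]
Summing over $t$ and using Lemma~\ref{lem:energy}(iii) yields $2\eta\Reg\le3TX^2r^2+2\eta^2L^2d_x\Lambda$. Substituting $\eta$ proves the claim.
\end{proof}

In the range \eqref{eq:range}, Lemma~\ref{lem:static} shows that this bound is optimal up to a factor $O(\sqrt{d_x})$.

\end{document}
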